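\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{propo}{Proposition}[section]
\newtheorem{lemma}[propo]{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{assump}{Assumption}
\newtheorem{defn}{Definition}

\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\Pr{{\mathbb P}}
\def\B{{\mathbb B}}
\def\cF{{\cal F}}
\def\cT{{\cal T}}
\def\hH{{\widehat H}}
\def\LNN{{\widehat H_{k{\rm LNN}}}}
\def\Var{{\rm Var}}
\def\vol{{\rm vol}}
\def\eps{\varepsilon}

\title{Sharp Thresholds and Geometric Adaptivity\\ for Local Nearest Neighbor Entropy Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nearest neighbor entropy estimators deteriorate when the data lie close to a manifold.
The $k$-LNN estimator of Gao, Oh and Viswanath was designed for this situation.
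Its existing guarantees, asymptotic unbiasedness and variance $O((\log n)^2/n)$ for $k\ge3$, assume an exchange of limits and concern one fixed density.
We give an unconditional analysis.
For a class of light-tailed and possibly discontinuous densities on $\R^d$, the estimator is asymptotically unbiased if $k\ge d+2$ and has variance $O(1/n)$ if $k\ge d+4$.
Both thresholds are sharp.
For smooth densities we also obtain a convergence rate and an expansion for the bias.
We then consider densities on a tube of width $\sigma$ around an unknown curved $r$-dimensional set.
There $k$-LNN has bounded error with $\sigma^{-r/2}$ samples, the square root of the number needed by the Kozachenko--Leonenko estimator.
A two-scale variant has error $O((n\sigma^{r/2})^{-1/d})$ without knowing the set, $r$ or $\sigma$.
This is minimax optimal up to a factor $n^{\eps}$ for every $\eps>0$.
\end{abstract}

\section{Introduction}

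Estimates of the differential entropy $H(X)=-\int f\log f$ from $n$ i.i.d.\ samples in $\R^d$ underlie most nonparametric estimates of mutual information \cite{KSG04}.
The standard choice is the $k$-nearest neighbor ($k$-NN) estimator of Kozachenko and Leonenko (KL) \cite{KL87}, and its theory is well developed.
The densities for which it is consistent have been characterized \cite{DG21}.
It is nearly minimax over H\"older balls of smoothness at most two \cite{JGH18,HJWW20}.
Suitable linear combinations are root-$n$ consistent \cite{DF17} or efficient \cite{BSY19} in every dimension.

These guarantees degenerate when the coordinates of $X$ are strongly dependent.
The samples then lie near a set of lower dimension, and a nearest neighbor ball lies mostly outside the support.
The sample size needed by $k$-NN estimators grows exponentially with the mutual information \cite{GVG14}.
Several methods therefore replace the ball by a locally fitted box, ellipsoid or Gaussian \cite{GVG14,GVG15,LP16,LSB18,LuP20}.
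The evidence for their advantage under strong dependence is numerical.

Gao, Oh and Viswanath \cite{GOV16} placed this idea in the framework of local likelihood.
Their $k$-LNN estimator fits a Gaussian around each sample, with the $k$-NN distance as bandwidth, and subtracts a universal constant.
Their main theorem states that for $k\ge3$ and a twice continuously differentiable density the estimator is asymptotically unbiased, and that its variance is $O((\log n)^2/n)$ if $\E(\log f(X))^2<\infty$.
The proof assumes an exchange of limit and expectation, and it treats an unbounded function of the neighbors as bounded.
The sequel \cite{GOV17} assumes such boundedness explicitly.
Three questions are left open in \cite[Section 7]{GOV16}: the rate of the bias, the construction of ensembles, and whether local estimators adapt to a lower dimensional structure that is not given to them.
This paper addresses the assumption and all three questions.

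\medskip\noindent{\bf Main Results}:
\begin{enumerate}
\item {\bf Consistency} and variance.
Under a growth and tail condition, with no continuity assumed, $k$-LNN is asymptotically unbiased for $k\ge d+2$ and has variance $O(1/n)$ for $k\ge d+4$ (Theorem \ref{thm:main}).
Below these thresholds the mean, respectively the variance, is infinite, even for Gaussian data.
Some tail condition is also necessary (Proposition \ref{pro:sharp}).

\item {\bf Rate} of the bias.
For smooth densities the bias has an expansion in powers of $n^{-2/d}$.
An ensemble with fixed $k$ then has mean squared error $O(1/n)$ in every dimension (Theorem \ref{thm:main}).

\item {\bf Geometric} adaptivity.
On tubes of width $\sigma$ around an unknown $r$-dimensional set of bounded curvature, $k$-LNN has uniformly bounded error and variance $O(1/n)$ once $n\ge\sigma^{-r/2}$.
The KL estimator needs $n$ of order $\sigma^{-r}$ to have bounded bias (Theorem \ref{thm:tube}).

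\item {\bf Optimal} estimation on tubes.
Learning the shape of the kernel at a coarser scale than its size gives error $O((n\sigma^{r/2})^{-1/d})$, with any fixed $k\ge1$.
No estimator improves on this by a power of $n$ (Theorem \ref{thm:opt}).
We know of no earlier entropy estimator that has been proved uniformly consistent on unknown curved tubes thinner than the spacing of the samples.
\end{enumerate}

Sections \ref{sec:llde}--\ref{sec:two} state the results in this order. Section \ref{sec:disc} relates them to earlier work, and the remaining sections contain the proofs.

\section{Local likelihood density estimation}
\label{sec:llde}

Let $X_1,\dots,X_n$ be i.i.d.\ with law $P$ and density $f$, and let $T=\{f>0\}$.
We write $B(x,t)$ for the closed Euclidean ball, $\B=B(0,1)$, $c_d=\vol(\B)$, $\nu$ for the uniform law on $\B$, and $\psi$ for the digamma function.

Let $Z_j$ be the displacement from $X_1$ to its $j$-th nearest neighbor, and let $\rho_j=|Z_j|$.
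An extra subscript $i$ denotes the same quantity at $X_i$.
For $z\in\R^d$ put $\bar z=(1,z)$, with coordinates numbered $0,\dots,d$, and define
\[
w_j=\exp\Big(-\frac{\rho_j^2}{2\rho_k^2}\Big),\qquad M_j=\sum_{a=1}^j w_a\bar Z_a\bar Z_a^T .
\]
Almost surely $M_j$ is positive definite for $j>d$.

Fix a truncation level $m$. Let $\mu$ and $\Sigma$ be the mean and covariance of $Z_1,\dots,Z_m$ under weights proportional to $w_j$.
The local likelihood density estimate \cite{HJ96,Loa96} of degree two, with Gaussian kernel and bandwidth $\rho_k$, has the closed form \cite[Proposition 2.1]{GOV16}
\[
\widehat f(X_1)=\frac{\sum_{j\le m}w_j}{n(2\pi)^{d/2}(\det\Sigma)^{1/2}}\exp\Big(-\frac12\mu^T\Sigma^{-1}\mu\Big).
\]
It is convenient to express this through $M_m$ alone. Set
\[
q(M)=M_{00}(M^{-1})_{00},\qquad g(M)=\frac12\log\det M-\frac{d+3}2\log M_{00}+\frac12q(M).
\]
Taking a Schur complement gives $\det M_m=(M_m)_{00}^{d+1}\det\Sigma$ and $q(M_m)=1+\mu^T\Sigma^{-1}\mu$. Hence
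\[
-\log\widehat f(X_1)=\log n+g(M_m)+\tfrac d2\log2\pi-\tfrac12 .
\]
Multiplying all $Z_j$ by $t\ne0$ adds $d\log|t|$ to $g(M_m)$. We will also use the identity
\begin{equation}\label{eq:var}
\frac1{(M_j^{-1})_{00}}=\min_{\alpha\in\R^d}\sum_{a\le j}w_a(1+\alpha\cdot Z_a)^2 .
\end{equation}
It shows that $q$ is large when the neighbors that carry weight lie near a hyperplane missing $X_1$.

Constants $C,c>0$ may change from line to line. They never depend on $n$ or on the neighbor index $j$.
We write $\|\cdot\|_a$ for the $L_a$ norm.
A random variable $\xi$ has \emph{bounded moments} if $\|\xi\|_a\le C_a$ for all $a\ge1$.
A sequence $\xi_j$ \emph{decays rapidly} if $\|\xi_j\|_a\le C_{a,b}\,j^{-b}$ for all $a,b\ge1$.

\section{$k$-LNN entropy estimator}
\label{sec:main}

Put $\ell=k+d+2$ and assume $\ell\le m\le n-2$.
A tilde marks a quantity computed from a unit rate Poisson process in $\R^d$, viewed from the origin.
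The $k$-LNN estimator is
\begin{equation}\label{eq:lnn}
\LNN=\log n+\frac1n\sum_{i=1}^ng(M_{m,i})-\beta_m,\qquad \beta_m=\E\,g(\widetilde M_m).
\end{equation}
For $k\ge d+2$ we show that $\beta_m$ converges to the finite limit $\beta_\infty=\E g(\widetilde M_\infty)$.
The theorem in \cite{GOV16} takes $m=\lceil\log n\rceil$ and subtracts $\beta_\infty$; its constant $B_{k,d}$ is $\beta_\infty+\frac d2\log2\pi-\frac12$.
Parts (a) and (b) below therefore hold for that version too.

\begin{assump}\label{as}
The set $T$ is convex, and $\E|X|^a<\infty$ for all $a>0$.
There are $L\ge1$ and a locally Lipschitz $V:\R^d\to\R$ with $|\nabla V(x)|\le L(1+|x|)^L$ a.e., such that $L^{-1}e^{-V}\le f\le Le^{-V}$ on $T$.
\end{assump}

Examples are finite Gaussian mixtures, Laplace and exponential laws, and uniform laws on convex bodies.
Each of these may be reweighted by any measurable function bounded away from zero and infinity.

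\begin{thm}\label{thm:main}
Let $f$ satisfy Assumption \ref{as}, let $k$ be fixed, and let $\ell\le m=n^{o(1)}$.
\begin{enumerate}
\item[(a)] If $k\ge d+2$, then $\E\LNN\to H(X)$.
\item[(b)] If $k\ge d+4$, then $\Var[\LNN]=O(1/n)$.
\end{enumerate}
Suppose further that $f>0$ on $\R^d$ and $\log f\in C^s$ for an integer $s\ge1$, with all derivatives of order at most $s$ bounded by a polynomial.
\begin{enumerate}
\item[(c)] If $k\ge d+2$, then for every $\gamma\in(0,1)$ with $\gamma\le s/d$,
\[
\E\LNN-H(X)=\sum_{l:\ 0<2l<\gamma d}\kappa_{l,m}\,n^{-2l/d}+O(n^{-\gamma}).
\]
The coefficients depend only on $f,k,l,m$ and converge as $m\to\infty$.
In particular the bias is $O(n^{-2/d})$ when $s\ge2$ and $d\ge3$.
\item[(d)] Let $k\ge d+4$ and $s\ge d/2$. For $0\le a<d/4$, let $\hH_a$ be \eqref{eq:lnn} computed from the first $\lfloor2^{-a}n\rfloor$ samples, all with the same $m$.
Choose weights with $\sum_a\omega_a=1$ and $\sum_a\omega_a2^{2al/d}=0$ for $0<l<d/4$.
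Then $\E(\sum_a\omega_a\hH_a-H(X))^2=O(1/n)$.
\end{enumerate}
\end{thm}

Assumption \ref{as} asks for less smoothness than \cite{GOV16}, but it restricts the tails and the way $f$ may vanish.
The next result shows that the thresholds on $k$ are exact, and that smoothness alone is not enough.

\begin{propo}\label{pro:sharp}
Let $\bar g=n^{-1}\sum_ig(M_{m,i})$.
\begin{enumerate}
\item[(a)] Let $f$ and $m$ be as in Theorem \ref{thm:main}(a), and let $n$ be large.
If $3\le k\le d+1$, then $\E\bar g=\beta_m=\beta_\infty=+\infty$.
If $k\in\{d+2,d+3\}$, then $\Var[\bar g]=\infty$.
\item[(b)] If $d=1$, $f$ is bounded and $\E X^2=\infty$, then $\E\LNN=+\infty$ for all $k\ge3$ and all $\ell\le m\le n-2$.
\end{enumerate}
\end{propo}

Thus the conclusion of \cite[Theorem 1]{GOV16} fails for planar Gaussians when $k=3$, and for the Cauchy density for every $k\ge3$.
The range $4\le k\le8$ recommended there never gives a finite variance when $d\ge5$.

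\medskip\noindent{\bf Main tool}:
We add the neighbors one at a time and bound each increment by exactly as many moments as exist.
The bounds allow an anisotropic rescaling, which is what later makes them uniform near a manifold.
Given $\sigma>0$ and orthogonal projections $\Pi_x$ of rank $r\ge1$, measurable in $x$, put
\begin{equation}\label{eq:D}
D_t(x)=t\,\Pi_x+\min(t,\sigma)(I-\Pi_x),\qquad D_t=D_t(X_1).
\end{equation}
For Theorem \ref{thm:main} we take $\Pi_x=I$, so that $D_t=tI$.
Define $\Delta_\ell=g(M_\ell)-\log\det D_{\rho_{\ell+1}}$ and $\Delta_j=g(M_j)-g(M_{j-1})$ for $j>\ell$. Then
\begin{equation}\label{eq:tel}
g(M_m)=\log\det D_{\rho_{\ell+1}}+\sum_{j=\ell}^m\Delta_j .
\end{equation}
Let $U_j=P(B(X_1,\rho_j))$, and let $\cF_j$ be the $\sigma$-field generated by $X_1,Z_j,Z_{j+1},\dots$

\begin{lemma}\label{lem:key}
Suppose that for $k+2\le j\le m+1$ there are functions $\Lambda_j\ge1$ of $(X_1,\rho_j)$ such that:
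\begin{enumerate}
\item[(H1)] $f\le\Lambda_jU_j/\det D_{\rho_j}$ on $B(X_1,\rho_j)$, and $|D_t^{-1}(y-X_1)|\le\Lambda_j$ whenever $0<t\le\rho_j$ and $y\in T\cap B(X_1,t)$;
\item[(H2)] $\|\Lambda_j\|_a\le C_aj^2$ for all $a\ge1$;
\item[(H3)] $\Pr(\rho_j\le j^{1/(2d)}\rho_{\ell+1})\le C_bj^{-b}$ for $\ell<j\le m$ and all $b\ge1$.
\end{enumerate}
Let $k\ge d+2$ and $p=(k-d)/2$. Then
\[
\Theta_j=\big(\E[\,|\Delta_j|^p\mid\cF_{k+2}]\big)^{1/p},\qquad \ell\le j\le m,
\]
decays rapidly. The constants depend only on $k$, $d$ and the constants in (H2) and (H3).
The conclusion also holds for the Poisson process, with $D_t=tI$ and all $j\ge\ell$.
\end{lemma}

\section{Uniformity of the $k$-LNN approach near a manifold}
\label{sec:tube}

We now let the density depend on $n$ and concentrate near a set of lower dimension.
Let $1\le r<d$ and $0<\sigma\le1$. With $D_t$ as in \eqref{eq:D}, put
\[
v(t)=t^r\min(1,t/\sigma)^{d-r},\qquad E_x=D_{\sqrt\sigma}(x)=\sqrt\sigma\,\Pi_x+\sigma(I-\Pi_x),\qquad N=n\sigma^{r/2}.
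\]
A tube of width $\sigma$ and bounded curvature is essentially flat over distances of order $\sqrt\sigma$.
The ellipsoid $x+E_x\B$ has the shape of such a flat piece, and it contains about $N$ samples.

\begin{defn}
For $L\ge1$, the class $\cT(r,\sigma,L)$ consists of the densities for which there are measurable rank $r$ orthogonal projections $\Pi_x$ such that, for all $x,y\in T$ and $0<t\le1$:
\begin{enumerate}
\item[(T1)] $|y-x|\le L$ and $|(I-\Pi_x)(y-x)|\le L(\sigma+|y-x|^2)$;
\item[(T2)] $L^{-1}\le\sigma^{d-r}f(x)\le L$ and $L^{-1}v(t)\le P(B(x,t))\le Lv(t)$;
\item[(T3)] $P(x+tE_x\B)\ge L^{-1}t^d\sigma^{r/2}$ and $\int_T\Omega(x,t)\,dx\le Lt$, where
\[
\Omega(x,t)=\int|f(x+tE_xz)-f(x)|\,d\nu(z).
\]
\end{enumerate}
\end{defn}

Condition (T1) bounds the width and the curvature. Condition (T2) says that the mass fills the tube.
Condition (T3) asks for Lipschitz regularity on average over each flat piece, and it permits jumps at the boundary.

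The basic example is a noisy functional relationship
\[
X=\big(Y,\ \phi(Y)+h(Y)Y'\big).
\]
Here $(Y,Y')$ has a positive Lipschitz density on $[0,1]^r\times[0,1]^{d-r}$, and $\phi$ has bounded first and second derivatives.
The noise level satisfies $\sigma\le h\le2\sigma$ and $|\nabla h|\le C\sqrt\sigma$.
Let $\Pi_x$ project onto the graph of the derivative of $\phi$ at $y$.
Taylor's formula gives (T1), and a change of variables gives (T2).
In the coordinates $(y,y')$, the set $x+tE_x\B$ lies between two concentric boxes with sides of order $t\sqrt\sigma$ and $t$.
On it $f$ varies by a factor $1+O(t)$, unless $x$ lies in a boundary layer of probability $O(t)$. This gives (T3), with $L$ independent of $\sigma$.
The functional relationships simulated in \cite[Section 5]{GOV16} have this form, with constant $h$.

For comparison, let $\hH_{\rm KL}=n^{-1}\sum_i\log(c_d\rho_{k,i}^d)+\psi(n)-\psi(k)$.

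\begin{thm}\label{thm:tube}
Let $f\in\cT(r,\sigma,L)$. All constants below depend only on $d,k,L$.
\begin{enumerate}
\item[(a)] Let $n\ge\sigma^{-r/2}$ and $\ell\le m\le n-2$.
If $k\ge d+2$, then $\E|\LNN-H(X)|\le C$.
If $k\ge d+4$, then $\Var[\LNN]\le C/n$.
\item[(b)] For all $n>k\ge1$,
\[
\Big|\,\E\hH_{\rm KL}-H(X)-\frac{d-r}r\log_+\frac1{n\sigma^r}\,\Big|\le C .
\]
\end{enumerate}
\end{thm}

The entropy is $(d-r)\log\sigma+O(1)$, and $k$-LNN follows it without being given $\sigma$, $r$ or the projections.
At $n=\sigma^{-r/2}$ the KL estimator recovers only half of this leading term.
The leading term of its bias does not depend on $k$. It therefore remains in any fixed linear combination of KL estimators, over values of $k$ or subsample fractions, whose weights sum to one.

\section{Breaking the isotropic barrier}
\label{sec:two}

Theorem \ref{thm:tube} bounds the error by a constant.
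To make the error vanish, we use a kernel that is narrower than the tube.
We learn its shape at scale $\sqrt\sigma$, and then shrink it until it holds $k$ points.

Take $2n$ samples, and set $n$ of them aside as a pilot sample.
For a point $x$, let $Z'_1,Z'_2,\dots$ be the displacements to the pilot points, in order of length.
Put $G_j(x)=j^{-1}\sum_{a\le j}Z'_aZ'^{\,T}_a$.
Call $j$ \emph{admissible} if
\[
\lambda_{\min}(G_j(x))\ge4L^2|Z'_j|^4>0 .
\]
This says that the first $j$ points are thicker than curvature alone could make them.
Let $G(x)=G_j(x)$ for the largest admissible $j$, and let $G(x)=I$ if there is none.

For the remaining samples $X_1,\dots,X_n$, let $K_i$ be the smallest ellipsoid $X_i+tG(X_i)^{1/2}\B$ that contains $k$ of them besides $X_i$.
The two-scale estimator is
\[
\hH_{\rm 2S}=\frac1n\sum_{i=1}^n\log\vol(K_i)+\psi(n)-\psi(k),\qquad\text{clipped to }[-n,n].
\]
Its correction term is again universal. It uses the bound $L$, but not $r$, $\sigma$ or the projections.

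\begin{thm}\label{thm:opt}
Let $1\le r<d$, $0<\sigma\le1$ and $N=n\sigma^{r/2}$.
\begin{enumerate}
\item[(a)] For every $k\ge1$ there are $C$ and $n_0$, depending only on $d,k,L$, such that for $n\ge n_0$ and $N\ge(\log n)^2$,
\[
\sup_{f\in\cT(r,\sigma,L)}\big(\E(\hH_{\rm 2S}-H(X))^2\big)^{1/2}\le CN^{-1/d}.
\]
\item[(b)] Let $L\ge L_0(d)$ and $\eps>0$. There are $c>0$ and $n_0$, depending only on $d,\eps$, such that for $n\ge n_0$ every estimator $\hH$ based on $2n$ samples satisfies
\[
\sup_{f\in\cT(r,\sigma,L)}\E|\hH-H(X)|\ge c\min(1,n^{-\eps}N^{-1/d}).
\]
\end{enumerate}
\end{thm}

For $\sigma=n^{-\alpha}$, the bias of the KL estimator tends to infinity as soon as $\alpha>1/r$.
The two-scale estimator is uniformly consistent for all $\alpha<2/r$.
For $\alpha>2/r$ no estimator is uniformly consistent.

\section{Discussion}
\label{sec:disc}

\subsection{Order statistics and NN distances}
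The Poisson limit of the neighbors and the resulting universal constant are due to \cite{GOV16}.
Lemma \ref{lem:key} supplies the integrability that convergence in distribution does not give.
Our variance bound, like theirs, combines the Efron--Stein inequality with Stone's cone argument \cite{Sto77,BD15}.
We apply it to each term of \eqref{eq:tel} separately, which removes the factor $m^2$.
The decay of the increments plays the role of stabilization in \cite{PY13}, which treats data lying exactly on a manifold.

\subsection{Convergence rate of the bias and ensembles}
Theorem \ref{thm:main}(c) and (d) parallel the results of Delattre and Fournier \cite{DF17} for the KL estimator, and extrapolation over subsample sizes is taken from there.
For a fixed smooth density, the same powers of $n$ appear for both estimators.
We do not determine whether $\kappa_{1,m}$ can vanish.
The advantage of $k$-LNN that we prove is in the dependence on $\sigma$.

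\subsection{Lower dimensional structure}
Theorem \ref{thm:tube}(b) is a two-sided version, for tubes, of the limitation found in \cite{GVG14}.
Locally fitted ellipsoids were used for entropy estimation in \cite{LSB18,LuP20}.
Slabs of size $\sqrt\sigma\times\sigma$ are familiar from manifold estimation \cite{GPVW12}, and so is the choice of a scale between noise and curvature from local singular values \cite{LMR17}.
Estimation of the density itself on a shrinking tube is studied in \cite{BRR22}.
Our lower bound uses moment matching, as in \cite{LNS99,HJWW20}.

The tube class requires bounded noise, so Theorems \ref{thm:tube} and \ref{thm:opt} do not cover Gaussian noise of vanishing variance.
Also, the lower bound lets the noise distribution vary along the manifold, as (T3) permits.
It does not exclude faster rates when the noise is known to be the same everywhere.

\section{Proofs: preliminaries}

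We use two standard facts about nearest neighbors.
First, given $\cF_{j+1}$, the points $X_1+Z_1,\dots,X_1+Z_j$ are distributed as $j$ independent draws from $P$ conditioned on $B(X_1,\rho_{j+1})$, sorted by distance from $X_1$.
Second, the $U_j$ are the order statistics of $n-1$ uniform variables, and they are independent of $X_1$.
Consequently $\E\log U_j=\psi(j)-\psi(n)$ and $\|nU_j\|_a\le C_aj$, and $\log(nU_j)$ has bounded moments for fixed $j$.

For $j>\ell+1$, the ratio $U_{\ell+1}/U_j$ is ${\rm Beta}(\ell+1,j-\ell-1)$, so its $L_a$ norm is at most $C_a/j$.
By Markov's inequality, for every $c>0$ and $b\ge1$,
\begin{equation}\label{eq:beta}
\Pr(U_{\ell+1}/U_j\ge cj^{-3/4})\le C_{b,c}\,j^{-b},\qquad j>\ell.
\end{equation}
The first fact and \eqref{eq:beta} also hold for the Poisson process, with $X_1=0$, $f\equiv1$ and $U_j=c_d\rho_j^d$.
So that process satisfies (H1)--(H3) with constant $\Lambda_j$, and the proof of Lemma \ref{lem:key} covers it.

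\begin{lemma}\label{lem:es}
Let a number $\xi_i$ and a convex set $K_i\ni X_i$ be computed from $X_i$ and the unordered set of the other samples, by the same rule for all $i$.
Suppose that almost surely:
\begin{enumerate}
\item[(i)] $K_i$ contains at most $j$ samples, and $\xi_i$ is unchanged when a sample outside $K_i$ is moved to another point outside $K_i$;
\item[(ii)] for each $y\in T$ there is an inner product norm $|\cdot|_y$ such that every $K_i$ containing $y$ contains $\{z:|z-X_i|_y\le c_0|y-X_i|_y\}$.
\end{enumerate}
Then, with $C$ depending only on $d$ and $c_0>0$,
\[
\Var\Big[\frac1n\sum_i\xi_i\Big]\le\frac{Cj}n\,\E\big[\xi_1^2\,(j+nP(K_1))\big].
\]
\end{lemma}

\begin{proof}
Fix $y\in T$. Cover $\R^d$ by $C$ cones with apex $y$, such that in each cone the $|\cdot|_y$-unit directions are within $c_0$ of one another.
In one cone, consider the samples $X_i$ with $y\in K_i$, and take one farthest from $y$.
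By (ii), its set $K_i$ contains every point of the cone at that same distance from $y$.
By convexity it contains all the samples under consideration, so there are at most $j$ of them.
Hence $y$ lies in at most $Cj$ of the sets $K_i$.

Replace $X_a$ by an independent copy $X_a'$. Let $\xi_i'$ be the new values and $I_a=\{i:\xi_i\ne\xi_i'\}$.
By (i), $i\in I_a$ implies $X_a\in K_i$ or $X_a'\in K_i$, so $|I_a|\le Cj$.
Cauchy--Schwarz and the symmetry between $X_a$ and $X_a'$ give
\[
\E\Big(\sum_i(\xi_i-\xi_i')\Big)^2\le Cj\,\E\sum_{i\in I_a}\xi_i^2\le Cj\,\E\sum_i\xi_i^2\big(1\{X_a\in K_i\}+P(K_i)\big).
\]
By the Efron--Stein inequality, $\Var[\sum_i\xi_i]$ is at most half the sum of the left side over $a$.
\end{proof}

Suppose that Lemma \ref{lem:key} applies and $k\ge d+4$, so that $p\ge2$.
Apply Lemma \ref{lem:es} to $\Delta_j$ with $K_1=B(X_1,\rho_{j+1})$.
Since $U_{j+1}$ is $\cF_{k+2}$-measurable,
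\[
\Var\Big[\frac1n\sum_i\Delta_{j,i}\Big]\le\frac{Cj}n\E[\Theta_j^2(j+nU_{j+1})]\le\frac{Cj^2}n\|\Theta_j\|_4^2\le\frac{C}{nj^4}.
\]
Apply it also to the first term of \eqref{eq:tel}, and add the standard deviations. For every constant $h_0$ this gives
\begin{equation}\label{eq:varbound}
\Var[\LNN]\le\frac Cn\Big(1+\big\|\log(n\det D_{\rho_{\ell+1}})-h_0\big\|_4^2\Big).
\end{equation}

\section{Proof of Lemma \ref{lem:key}}
\label{sec:key}

For $0<u\le1$, the definition \eqref{eq:D} gives
\begin{equation}\label{eq:scale}
u^d\det D_t\le\det D_{ut}\le u\det D_t,\qquad \|D_{ut}^{-1}D_t\|\le1/u.
\end{equation}
For a unit vector $\theta=(\theta_0,\theta')\in\R^{d+1}$, $R\ge1$ and $\delta>0$, we have
\begin{equation}\label{eq:slab}
\vol\{y:|y|\le R,\ |\theta\cdot\bar y|\le\delta\}\le CR^d\delta .
\end{equation}
This is trivial for $\delta>1/4$.
If $\delta\le1/4$ and the set is nonempty, then $1\le|\theta_0|+|\theta'|\le1/4+2R|\theta'|$. So the set lies in a slab of width $2\delta/|\theta'|\le CR\delta$.
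We also use that the unit sphere of $\R^{d+1}$ has an $\eps$-net of size $C\eps^{-d}$.

\medskip\noindent{\bf Step 1: two auxiliary variables.}
This step is valid for every $k\ge1$.
Put $y_j=D_{\rho_{\ell+1}}^{-1}Z_j/\Lambda_{\ell+1}$.
Let $\lambda$ be the minimum of $\lambda_{\min}(\sum_{j\in J}\bar y_j\bar y_j^T)$ over the subsets $J\subset\{1,\dots,\ell\}$ of size $d+1$.

Given $\cF_{\ell+1}$, the points $y_1,\dots,y_\ell$ in random order are independent.
By (H1) they lie in $\B$ and have density at most $\Lambda_{\ell+1}^{d+1}$.
If $\lambda\le\eps^2\le1$, then some $d+1$ of them satisfy $|\theta\cdot\bar y_j|\le3\eps$ for one net point $\theta$.
By \eqref{eq:slab} and (H2),
\[
\Pr(\lambda\le\eps^2)\le C\eps^{-d}\eps^{d+1}=C\eps .
\]
Hence $\E\lambda^{-1/4}\le C$. Since $\lambda\le2(d+1)$, the variable $\log\lambda$ has bounded moments.

For $j>\ell$ put $R_j=\rho_j/\rho_{\ell+1}\ge1$.
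By (H3), $e^{-cR_j^2}$ decays rapidly for every $c>0$. Therefore
\[
S=\ell+\sum_{\ell<j\le m}e^{-R_j^2/2}
\]
has bounded moments. Since $\rho_k\le\rho_{\ell+1}$, we have $(M_m)_{00}\le S$.

\medskip\noindent{\bf Step 2: the critical moment.}
Let $W=(M_{k+1}^{-1})_{00}$. We show that
\begin{equation}\label{eq:W}
\E[W^p\mid\cF_{k+2}]\le C\Lambda_{k+2}^C .
\end{equation}
Condition on $\cF_{k+2}$, and write $t=\rho_{k+2}$ and $\Lambda=\Lambda_{k+2}$.
Fix $\eps\le1/4$ and $u\in\{1,\frac12,\frac14,\dots\}$, and consider the event
\[
W>\eps^{-2},\qquad ut/2<\rho_k\le ut .
\]
Put $z_j=D_{ut}^{-1}Z_j/\Lambda$ for $j\le k+1$.
In random order these points are independent, with density at most $\Lambda^{d+1}u$, by (H1) and \eqref{eq:scale}.
On the event, $|z_j|\le1$ and $w_j\ge e^{-1/2}$ for $j\le k$, while $|z_{k+1}|\le1/u$ and $w_{k+1}\ge e^{-2/u^2}$.

By \eqref{eq:var}, on the event there is $\alpha$ with $|1+\alpha\cdot Z_j|\le\eps w_j^{-1/2}$ for $j\le k+1$.
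As an affine function of $z_j$, this expression has constant term one, so its coefficient vector has norm at least one.
Normalize that vector and move it to the nearest net point $\theta$. Then
\[
|\theta\cdot\bar z_j|\le4\eps\quad(j\le k),\qquad|\theta\cdot\bar z_{k+1}|\le2e^{1/u^2}\eps .
\]
Take a union bound over $\theta$ and over which point is the farthest. By \eqref{eq:slab}, the event has probability at most
\[
C\Lambda^C\eps^{-d}(u\eps)^k\min(1,u^{-d}e^{1/u^2}\eps).
\]
Now sum over $u$.
The terms with $u^{-2}\le\frac12\log(1/\eps)$ total at most $C\Lambda^C\eps^{k-d+1/2}$, because $k>d$.
The remaining terms total at most $C\Lambda^C\eps^{k-d}(\log(1/\eps))^{-k/2}$.
Thus, for $x\ge16$,
\[
\Pr(W>x\mid\cF_{k+2})\le C\Lambda^Cx^{-p}(\log x)^{-k/2}.
\]
Since $k\ge3$, the logarithmic factor makes the $p$-th moment converge. This proves \eqref{eq:W}.

\medskip\noindent{\bf Step 3: the first term.}
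We have
\[
\tfrac12\log\det M_\ell=\log\det D_{\rho_{\ell+1}}+d\log\Lambda_{\ell+1}+\tfrac12\log\det\sum_{j\le\ell}w_j\bar y_j\bar y_j^T .
\]
Because $k>d$, the eigenvalues of the last matrix lie in $[e^{-1/2}\lambda,2\ell]$.
Also $e^{-1/2}\le(M_\ell)_{00}\le\ell$, and $q(M_\ell)\le\ell W$ because $M_\ell\succeq M_{k+1}$. Hence
\[
|\Delta_\ell|\le C(1+\log\Lambda_{\ell+1}+|\log\lambda|+W).
\]
By Steps 1 and 2 and Jensen's inequality, $\Theta_\ell$ has bounded moments.

\medskip\noindent{\bf Step 4: the increments.}
No moment of $W$ beyond the $p$-th is available. We therefore bound every other factor using only the neighbors of rank at least $k+2$.
Let
\[
\lambda'=\lambda_{\min}\Big(\sum_{j=k+2}^\ell\bar y_j\bar y_j^T\Big).
\]
The sum has $d+1$ terms, so $\lambda'\ge\lambda$.
For $j>\ell$ we have $|y_j|\le R_j\Lambda_j$, by (H1) and \eqref{eq:scale}.
Also $w_j/w_\ell\le e^{(1-R_j^2)/2}$, since $\rho_k\le\rho_\ell\le\rho_{\ell+1}\le\rho_j$.
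Using $M_{j-1}\succeq w_\ell\sum_{a=k+2}^\ell\bar Z_a\bar Z_a^T$, we obtain
\[
w_j\bar Z_j^TM_{j-1}^{-1}\bar Z_j\le\frac{w_j}{w_\ell}\,\frac{|\bar y_j|^2}{\lambda'}\le\tau_j:=\frac{C\Lambda_j^2e^{-R_j^2/4}}{\lambda'} .
\]
Therefore $M_{j-1}\preceq M_j\preceq(1+\tau_j)M_{j-1}$.
So each of $\log\det M$, $\log M_{00}$ and $\log q(M)$ changes by at most $(d+1)\log(1+\tau_j)$ between $M_{j-1}$ and $M_j$.
Both values of $q$ lie in $[1,SW]$, and so
\[
|\Delta_j|\le CSW\log(1+\tau_j).
\]
The variables $S$ and $\tau_j$ are $\cF_{k+2}$-measurable. By \eqref{eq:W},
\[
\Theta_j\le C\Lambda_{k+2}^CS\log(1+\tau_j).
\]
It remains to show that $\log(1+\tau_j)$ decays rapidly.
Given $a\ge1$, take $\delta=1/(12a)$ and use $\log(1+\tau)\le\tau^\delta/\delta$.
H\"older's inequality, (H2) and Step 1 give
\[
\|\tau_j^\delta\|_a\le C\|\Lambda_j^{2\delta}\|_{3a}\,\|e^{-\delta R_j^2/4}\|_{3a}\,\|\lambda^{-\delta}\|_{3a}\le C_{a,b}\,j^{-b}.
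\]
This completes the proof. \qed

\section{Proof of Theorem \ref{thm:main}}

Here $D_t=tI$, and constants may depend on $f$, $k$ and the sequence $m$.
We take $n$ large enough that $m+1\le(n-1)/2$.
For $k\ge d+2$, Lemma \ref{lem:key} gives $\E|\widetilde\Delta_j|\le C_bj^{-b}$.
So $g(\widetilde M_m)$ converges in $L_1$ as well as almost surely, and $\beta_m\to\beta_\infty\in\R$.

\subsection{The hypotheses of Lemma \ref{lem:key}, and the variance}
\label{sec:hyp}

Let $x\in T$ and $t>0$.
The convex set $T$ contains a fixed ball. Contracting that ball towards $x$ shows that
\[
\vol(T\cap B(x,t))\ge c\,t^d(1+|x|+t)^{-d}.
\]
Given $y\in T\cap B(x,t)$, contract $T\cap B(x,t)$ towards $y$ by the factor $(1+2tL(1+|x|+t)^L)^{-1}$.
The image lies in $T\cap B(x,t)$. On it $|V-V(y)|\le1$, so $f\ge f(y)/(eL^2)$. Hence
\begin{equation}\label{eq:sup}
t^d\sup_{B(x,t)}f\le C(1+|x|+t)^C\,P(B(x,t)).
\end{equation}
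Thus (H1) holds with $\Lambda_j=C(1+|X_1|+\rho_j)^C$.
At least half of $X_2,\dots,X_n$ have norm at most twice their average norm. So
\[
\rho_{m+1}\le|X_1|+\frac2{n-1}\sum_{i\ge2}|X_i| ,
\]
which has bounded moments. This gives (H2).

Define
\[
F_x(t)=\int\frac{f(x+tz)}{f(x)}\,d\nu(z),\qquad \eta_j=\Big(\frac{U_j}{c_df(X_1)}\Big)^{1/d}=\rho_jF_{X_1}(\rho_j)^{1/d}.
\]
By \eqref{eq:sup} and Assumption \ref{as},
\begin{equation}\label{eq:F}
c(1+|x|+t)^{-C}\le F_x(t)\le L^2\exp\big(tL(1+|x|+t)^L\big).
\end{equation}
Choose $A(x)=C(2+|x|)^C\ge1$ so large that $1/A(x)\le F_x(t)\le A(x)$ for $0<t\le1/A(x)$, and write $A=A(X_1)$.
For $0<\gamma<1$ and $a\ge0$, H\"older's inequality gives, with a suitable $a'$,
\[
\int A(x)^af^{1-\gamma}\,dx\le C\Big(\int(1+|x|)^{a'}f\,dx\Big)^{1-\gamma}\Big(\int(1+|x|)^{-d-1}dx\Big)^\gamma<\infty .
\]
Since $U_j$ is independent of $X_1$, it follows that
\begin{equation}\label{eq:eta}
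\E[A^a\eta_j^{\gamma d}]\le C_{a,\gamma}(j/n)^\gamma .
\end{equation}

We can now check (H3).
If $\rho_j>1/A$, then $U_j\ge P(B(X_1,1/A))$, so $\eta_j^d\ge A^{-d-1}$.
By \eqref{eq:eta} this has probability at most $C(j/n)^{1/2}$, which is at most $C_bj^{-b}$ because $j\le m=n^{o(1)}$.
The event $A>j^{1/8}$ also has probability at most $C_bj^{-b}$.
Outside these two events, $\rho_j\le j^{1/(2d)}\rho_{\ell+1}$ implies
\[
U_{\ell+1}/U_j\ge A^{-2}(\rho_{\ell+1}/\rho_j)^d\ge j^{-3/4}.
\]
So (H3) follows from \eqref{eq:beta}.

Finally,
\begin{equation}\label{eq:lead}
\log(n\rho_{\ell+1}^d)=\log(nU_{\ell+1}/c_d)-\log f(X_1)-\log F_{X_1}(\rho_{\ell+1}).
\end{equation}
Each of the three terms has bounded moments, by Assumption \ref{as} and \eqref{eq:F}.
Everything so far in this subsection holds for every $k\ge1$.
For $k\ge d+4$, part (b) follows from \eqref{eq:varbound}.

\subsection{Asymptotic unbiasedness}

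By the scaling of $g$, we can write $\Delta_j=\delta_j(Z_1/\rho_{j+1},\dots,Z_j/\rho_{j+1})$.
Here $\delta_j$ is a symmetric function on $\B^j$ that depends on neither $f$ nor $n$.
It satisfies $\delta_j(-z)=\delta_j(z)$ and $\int|\delta_j|\,d\nu^j=\E|\widetilde\Delta_j|\le C_bj^{-b}$. Define
\[
b_j(x,t)=\int\delta_j(z)\Big(\prod_{a=1}^j\frac{f(x+tz_a)}{f(x)F_x(t)}-1\Big)d\nu^j(z)-1\{j=\ell\}\log F_x(t).
\]
At $(x,t)=(X_1,\rho_{j+1})$ the integral equals $\E[\Delta_j\mid\cF_{j+1}]-\E\widetilde\Delta_j$.
Since $p\ge1$ and $\cF_{j+1}\subset\cF_{k+2}$, Lemma \ref{lem:key} shows that $b_j(X_1,\rho_{j+1})$ decays rapidly.

For the Poisson process, \eqref{eq:tel} gives $\beta_m=\psi(\ell+1)-\log c_d+\sum_{j=\ell}^m\E\widetilde\Delta_j$.
Combining this with \eqref{eq:tel} and \eqref{eq:lead} for the sample yields the exact formula
\begin{equation}\label{eq:bias}
\E\LNN-H(X)=\log n-\psi(n)+\sum_{j=\ell}^m\E\,b_j(X_1,\rho_{j+1}),
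\end{equation}
where $\log n-\psi(n)=O(1/n)$.

At a Lebesgue point $x\in T$, as $t\to0$, the ratio $f(x+tz)/f(x)$ stays bounded and tends to one in $\nu$-measure.
So $b_j(x,t)\to0$ by dominated convergence.
For fixed $j$ we have $\rho_{j+1}\to0$ in probability. Hence $b_j(X_1,\rho_{j+1})\to0$ in probability.
Its $L_2$ norm is at most $Cj^{-2}$, so each term of the sum in \eqref{eq:bias} tends to zero, and so does the sum. This proves (a).

\subsection{Expansion of the bias}

Enlarge $A(x)$ so that it bounds the norms of the derivatives of $\log f$ of orders $1,\dots,s$ on $B(x,1)$.
The functions $F_x(t)$ and $b_j(x,t)$ are defined for all real $t$. They are even in $t$, and $b_j(x,0)=0$.

For $|t|\le1/(2A(x))$ and $z\in\B$, consider the function
\[
t\mapsto\log\frac{f(x+tz)}{f(x)F_x(t)} .
\]
It vanishes at zero. Its first derivative is at most $2A(x)$ in absolute value, and its derivatives up to order $s$ are at most $CA(x)^s$.
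So for $|t|\le1/(2jA(x))$, the product in $b_j$ is at most $e$, and its derivatives up to order $s$ are at most $C(jA(x))^C$.

The map $t\mapsto\eta=tF_x(t)^{1/d}$ is odd and increasing, and its derivative lies in $[1/4,4]$ for $|t|\le1/(2A(x))$.
For $|\eta|\le1/(8A(x))$, its inverse $t_x(\eta)$ therefore has derivatives up to order $s$ bounded by $CA(x)^C$.
It follows that on $|\eta|\le1/(8jA(x))$ the even function $b_j(x,t_x(\eta))$ has derivatives up to order $s$ bounded by $C_bj^{-b}A(x)^C$.
Apply Taylor's formula with remainder of order $\lceil\gamma d\rceil\le s$. On the event ${\cal G}_j=\{8jA\eta_{j+1}\le1\}$ it gives
\begin{equation}\label{eq:taylor}
\Big|b_j(X_1,\rho_{j+1})-\sum_{0<2l<\gamma d}b_{j,l}(X_1)\eta_{j+1}^{2l}\Big|\le C_bj^{-b}A^C\eta_{j+1}^{\gamma d}.
\end{equation}
The Taylor coefficients do not depend on $n$, and they satisfy $|b_{j,l}(x)|\le C_bj^{-b}A(x)^C$.

Off ${\cal G}_j$ we have $\eta_{j+1}^{2l}\le(8jA)^d\eta_{j+1}^{\gamma d}$.
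So there the polynomial in \eqref{eq:taylor} obeys a bound of the same form as the right side.
To treat $b_j$ off ${\cal G}_j$, fix $\gamma'\in(\gamma,1)$.
By \eqref{eq:eta} and Markov's inequality, $\Pr({\cal G}_j^c)\le Cj^{d+1}n^{-\gamma'}$.
By H\"older's inequality and rapid decay,
\[
\E\big[|b_j(X_1,\rho_{j+1})|\,;\,{\cal G}_j^c\big]\le C_bj^{-b}\,\Pr({\cal G}_j^c)^{\gamma/\gamma'}\le Cj^{-2}n^{-\gamma}.
\]
Using \eqref{eq:eta} once more, together with the moments of the beta law of $U_{j+1}$, we get
\[
\E\,b_j(X_1,\rho_{j+1})=\sum_{0<2l<\gamma d}\E\Big[\frac{b_{j,l}(X_1)}{(c_df(X_1))^{2l/d}}\Big]\frac{\Gamma(j+1+2l/d)}{\Gamma(j+1)}\cdot\frac{\Gamma(n)}{\Gamma(n+2l/d)}+O(j^{-2}n^{-\gamma}).
\]
The last ratio is $n^{-2l/d}+O(1/n)$. Its coefficient does not depend on $n$ and is absolutely summable in $j$.
Substituting in \eqref{eq:bias} proves (c).

For (d), the weights exist because they solve a Vandermonde system.
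They cancel every term of the expansion in (c) with $\gamma=1/2$, up to an error $O(1/n)$ from rounding the sample sizes.
Each $\hH_a$ has variance $O(1/n)$ by (b). \qed

\subsection{Proof of Proposition \ref{pro:sharp}}

(a) We treat the sample and the Poisson process together, allowing $m=\infty$ for the latter.
Section \ref{sec:hyp} and Step 1 of Section \ref{sec:key} hold for every $k$. In their notation,
\[
g(M_m)-\tfrac12q(M_m)\ge d\log\rho_{\ell+1}+\tfrac{d+1}2\log(\lambda w_{d+1})-\tfrac{d+3}2\log S .
\]
If $k>d$, then $w_{d+1}\ge e^{-1/2}$, and all moments of the right side are finite.
If $3\le k\le d$, the right side is still integrable. Indeed $-\log w_{d+1}\le\rho_{\ell+1}^2/\rho_k^2$, and (H1) and (H2) give $\Pr(\rho_k\le u\rho_{\ell+1})\le Cu^{dk}$ with $dk>2$.
Since $q\ge0$, it suffices to show that $\E q(M_m)^a=\infty$ whenever $2a>(k-d)_+$.

Fix $n$; constants may now depend on it.
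As $q$ is scale invariant, we may assume that $T$ contains a ball $B(x_0,3)$. On this ball $f$ is bounded below.
For small $\eps$, define $t$ by $t^{-2}=40\log(1/\eps)$.
Require $X_1\in B(x_0,1)$, and place $k$ samples at points $X_1+t\zeta_j$ as follows.
\begin{itemize}
\item For $j\le\min(k,d)$, let $\zeta_j$ lie in a small fixed ball around the $j$-th basis vector.
Then there is $\alpha$, a measurable function of these points, with $|\alpha|\le C$ and $1+\alpha\cdot\zeta_j=0$ for all of them.
\item For $d<j\le k$, let $|\zeta_j|\le2$ and $|1+\alpha\cdot\zeta_j|\le\eps$. This set has volume at least $c\eps$.
\end{itemize}
Require all other samples to lie in $B(x_0,3)\setminus B(x_0,2)$.
For the Poisson process, require instead that $\B$ contains no other point, and that $\sum_{|z|>1}e^{-|z|^2}\le C$, the sum being over the points of the process.
In both cases the event has probability at least $ct^{dk}\eps^{(k-d)_+}$.

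On this event $\rho_k\le2t$, and for $j>k$ we have $\rho_j\ge1$ and
\[
w_j(1+\alpha\cdot Z_j/t)^2\le C(\rho_j/t)^2e^{-\rho_j^2/(8t^2)}\le Ce^{-\rho_j^2/(10t^2)}\le C\eps^2e^{-\rho_j^2}.
\]
By \eqref{eq:var}, $q(M_m)\ge c\eps^{-2}$. Therefore
\[
\E q(M_m)^a\ge c\,\eps^{(k-d)_+-2a}(\log(1/\eps))^{-dk/2},
\]
which tends to infinity as $\eps\to0$.

(b) Here $(M_m)_{00}\le m$ and $\det M_m\ge e^{-1}\min_{a\ne b}(X_a-X_b)^2$.
Since $f$ is bounded, $g(M_m)-q(M_m)/2$ has an integrable negative part.
Choose $R$ with $P([-R,R])>0$.
The event that $X_2,\dots,X_n$ all lie in $[-R,R]$ has positive probability and is independent of $X_1$.
On it $\Sigma\le R^2$ and $|\mu|\ge|X_1|-R$, so $q(M_m)\ge(|X_1|-R)_+^2/R^2$.
Hence $\E q(M_m)=\infty$, while $\beta_m$ is finite because $k\ge d+2$. \qed

\section{Proof of Theorem \ref{thm:tube}}

We write $\asymp$ for equality up to constant factors.
Note that $\det D_t=\sigma^{d-r}v(t)$.
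All neighbor distances are at most $L$, so (T2) gives $U_j\asymp v(\rho_j)$. It also gives $H(X)=(d-r)\log\sigma+O(1)$. Thus
\begin{equation}\label{eq:tubelead}
\log(n\det D_{\rho_j})-H(X)=\log(nU_j)+O(1).
\end{equation}

(a) We check the hypotheses of Lemma \ref{lem:key}.
First, $f\le L\sigma^{r-d}\le CU_j/\det D_{\rho_j}$.
Next let $x\in T$ and $y\in T\cap B(x,t)$. Treating $t\le\sigma$ directly, and $t>\sigma$ by (T1), we get
\begin{equation}\label{eq:flat}
|D_t(x)^{-1}(y-x)|\le1+L(1+t^2/\sigma).
\end{equation}
By \eqref{eq:scale} and $v(\sqrt\sigma)=\sigma^{r/2}\ge1/n$,
\[
\rho_j/\sqrt\sigma\le1+v(\rho_j)/v(\sqrt\sigma)\le1+CnU_j .
\]
So (H1) and (H2) hold with $\Lambda_j=C(1+nU_j)^2$.
Again by \eqref{eq:scale}, $U_{\ell+1}/U_j\ge c(\rho_{\ell+1}/\rho_j)^d$, and (H3) follows from \eqref{eq:beta}.
All these constants depend only on $d,k,L$.

Lemma \ref{lem:key} now gives $\sum_j\E|\Delta_j|\le C$ and $|\beta_m|\le C$.
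With \eqref{eq:tel} and \eqref{eq:tubelead}, this proves the first claim.
The second follows from \eqref{eq:varbound} with $h_0=H(X)$.

(b) For every $t>0$,
\[
\log t^d=\log\det D_t+(d-r)\log_+\frac t\sigma=\log\det D_t+\frac{d-r}r\log_+\frac{v(t)}{\sigma^r}.
\]
Take $t=\rho_k$, and use \eqref{eq:tubelead}, $v(\rho_k)\asymp U_k$ and $\E|\log(nU_k)|\le C$. \qed

\section{Proof of Theorem \ref{thm:opt}}

\subsection{The pilot finds the local shape}

Let $C_0=1+2L$, $x\in T$ and $0<b\le\sqrt\sigma$.
Conditionally on $X\in B(x,b)$, the vector $D_b(x)^{-1}(X-x)$ lies in $C_0\B$ by \eqref{eq:flat}. By (T2), its density is at most $L^2$.
So every slab of a small constant width has conditional probability at most $1/2$. Hence, with $c_1$ depending only on $d$ and $L$,
\begin{equation}\label{eq:pop}
\E[(X-x)(X-x)^T\mid X\in B(x,b)]\succeq c_1D_b(x)^2 .
\end{equation}
Now let $y\in T$ with $|x-y|\le\sqrt\sigma$.
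Applying (T1) at $y$ gives $|E_y^{-1}(z-x)|\le C$ for all $z\in T\cap B(x,\sqrt\sigma)$.
Comparing this with \eqref{eq:pop} for $b=\sqrt\sigma$, and then exchanging $x$ and $y$, we obtain
\begin{equation}\label{eq:comp}
cE_y^2\preceq E_x^2\preceq CE_y^2\qquad\text{for }x,y\in T,\ |x-y|\le\sqrt\sigma .
\end{equation}

\begin{lemma}\label{lem:pilot}
There is $c_2\in(0,1]$ such that for each $x\in T$, with probability at least $1-Ce^{-cN}$,
\begin{equation}\label{eq:good}
c_2E_x^2\preceq G(x)\preceq C_0^2E_x^2 .
\end{equation}
\end{lemma}

\begin{proof}
Testing on a unit vector in the kernel of $\Pi_x$ and using (T1), we get $\lambda_{\min}(G_j(x))\le L^2(\sigma+|Z'_j|^2)^2$.
So every admissible $j$ has $|Z'_j|\le\sqrt\sigma$. By \eqref{eq:flat}, it then satisfies $G_j(x)\preceq C_0^2E_x^2$.

Fix $t\in(0,1]$ with $t^2\le c_1/(8L^2)$, and put $b=t\sqrt\sigma$. Then $D_b(x)^2\succeq t^2E_x^2\succeq t^2\sigma^2I$.
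Let $j_0$ and $j_1$ be the numbers of pilot points in $B(x,b)$ and in $B(x,\sqrt\sigma)$.
By (T2) and the Chernoff bound, $cN\le j_0\le j_1\le CN$ except with probability $Ce^{-cN}$.
Given $j_0$, the pilot points in $B(x,b)$ are independent draws from the conditional law.
Apply Hoeffding's inequality to the entries of $D_b(x)^{-1}G_{j_0}(x)D_b(x)^{-1}$, and use \eqref{eq:pop}.
Outside another event of probability $Ce^{-cN}$,
\[
G_{j_0}(x)\succeq\tfrac12c_1t^2E_x^2\succeq4L^2t^4\sigma^2I\succeq4L^2|Z'_{j_0}|^4I .
\]
So $j_0$ is admissible, and the largest admissible index lies between $j_0$ and $j_1$.
Hence $G(x)\succeq(j_0/j_1)G_{j_0}(x)\succeq c_2E_x^2$.
\end{proof}

\subsection{The upper bound}

We first analyze a modified estimator.
Replace $G(x)$ by $E_x^2$ at every $x\in T$ where \eqref{eq:good} fails, and condition on the pilot sample.
Put $K(x,\tau)=x+(\tau/C_0)G(x)^{1/2}\B$. Then
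\[
x+c\tau E_x\B\subset K(x,\tau)\subset x+\tau E_x\B .
\]
By (T2) and (T3), for $0<\tau\le1$,
\begin{equation}\label{eq:mass}
P(K(x,\tau))\asymp f(x)\,\vol(K(x,\tau))\asymp\tau^d\sigma^{r/2}.
\end{equation}
Let $K_i^\circ=K_i\cap K(X_i,1)$, and define
\[
\hH^\circ=\frac1n\sum_i\log\vol(K_i^\circ)+\psi(n)-\psi(k).
\]
Write $U=P(K_1)$, $U^\circ=P(K_1^\circ)$ and $K_1^\circ=K(X_1,\tau)$, where $\tau\le1$.
The sets $K(X_1,\cdot)$ are nested, and their masses increase continuously from zero to one.
So $U$ is ${\rm Beta}(k,n-k)$ and independent of $X_1$.
By \eqref{eq:mass}, $\min(U,c\sigma^{r/2})\le U^\circ\le U$.

\medskip\noindent{\bf Bias.}
Put $F=U^\circ/(f(X_1)\vol(K_1^\circ))$. Then
\[
\E\hH^\circ-H(X)=-\E\log(U/U^\circ)-\E\log F .
\]
The first expectation lies between zero and $\E U/(c\sigma^{r/2})\le C/N$.
For the second, $F\asymp1$ by \eqref{eq:mass}, so
\[
|\log F|\le C|F-1|\le C\,\Omega(X_1,\tau)/f(X_1).
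\]
Let $\tau'=\min(1,C_1(U\sigma^{-r/2})^{1/d})$.
For a large constant $C_1$, \eqref{eq:mass} gives $\tau\le\tau'\le C\tau$. For the second inequality, note that either $\tau=1$ or $U=U^\circ$.
Hence $\Omega(X_1,\tau)\le(\tau'/\tau)^d\,\Omega(X_1,\tau')\le C\Omega(X_1,\tau')$.
The variable $\tau'$ is independent of $X_1$, so (T3) yields
\[
\E|\log F|\le C\,\E\int_T\Omega(x,\tau')\,dx\le C\,\E\tau'\le CN^{-1/d}.
\]

\medskip\noindent{\bf Variance.}
Apply Lemma \ref{lem:es} to the sets $K_i^\circ$, with $j=k+1$ and $\xi_i=\log(n\sigma^{r-d}\vol(K_i^\circ))$.
Condition (i) holds by construction.
If $y\in T\cap K_i^\circ$, then $|y-X_i|\le\sqrt\sigma$.
By \eqref{eq:comp} and \eqref{eq:good}, $G(X_i)$ is then comparable to $E_y^2$. So (ii) holds with $|z|_y=|E_y^{-1}z|$.

By \eqref{eq:mass}, $\xi_1=\log(nU^\circ)+O(1)$. Since $N\ge1$, we have $\min(nU,c)\le nU^\circ\le nU$.
Therefore $\E[\xi_1^2(k+1+nU^\circ)]\le C$, and $\Var[\hH^\circ]\le C/n$.

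\medskip\noindent{\bf Conclusion.}
Since $d\ge2$ and $N\le n$, these bounds give $\E(\hH^\circ-H(X))^2\le CN^{-2/d}$, uniformly in the pilot sample.
Before clipping, $\hH_{\rm 2S}$ equals $\hH^\circ$ unless \eqref{eq:good} fails at some $X_i$ or some $K_i^\circ$ differs from $K_i$.
A binomial tail bound gives $\Pr(U\ge c\sigma^{r/2})\le Ce^{-cN}$.
With Lemma \ref{lem:pilot}, the exceptional event thus has probability at most $Cne^{-cN}$.

Also $|H(X)|\le C\log n\le n$ for large $n$, so clipping does not increase the error and keeps it below $2n$.
As $N\ge(\log n)^2$, the exceptional event adds at most $Cn^3e^{-cN}\le C/n$ to the mean squared error. This proves (a).

\subsection{The lower bound}

Let $T=[0,1]^r\times[0,\sigma]^{d-r}$, and let $\Pi_x$ project onto the first $r$ coordinates.
Put $\eta=\min(1,n^{-\eps}N^{-1/d})$.
Divide each of the first $r$ sides into $\lceil1/(\eta\sqrt\sigma)\rceil$ equal parts, and each other side into $\lceil1/\eta\rceil$ equal parts.
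The number $J$ of cells satisfies
\[
J\ge\eta^{-d}\sigma^{-r/2}\ge n^{1+\eps d},\qquad \eta J\ge(\eta^{-d}\sigma^{-r/2})^{1/2}\ge\sqrt n,
\]
where the second bound uses $d\ge2$.

Select $J'=\lceil\eta J\rceil$ cells, and cut each into two equal boxes.
For $u\in[0,1/2]^{J'}$, let $f_u=\sigma^{r-d}(1\pm u_a)$ on the two halves of the $a$-th selected cell, and let $f_u=\sigma^{r-d}$ on the rest of $T$.
Every cell has probability $1/J$.

Conditions (T1), (T2) and the first part of (T3) hold with a constant depending only on $d$.
For the second part of (T3), consider a shift by $tE_xz$ with $|z|\le1$; this shift does not depend on $x$.
In $L_1$, it changes the indicator of $T$ by at most $Ct\,\vol(T)$, and the indicator of a half cell by at most $Ct/\eta$ times its volume.
The selected cells fill at most a fraction $2\eta$ of $T$. So $\int_T\Omega(x,t)\,dx\le Ct$, and $f_u\in\cT(r,\sigma,L_0(d))$.

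The entropy of $f_u$ is
\[
(d-r)\log\sigma-\frac1J\sum_{a=1}^{J'}\varphi(u_a),\qquad\varphi(u)=\tfrac12(1+u)\log(1+u)+\tfrac12(1-u)\log(1-u).
\]
Fix an integer $Q>1/(\eps d)$.
The functions $1,u,\dots,u^Q,\varphi$ are linearly independent on $[0,1/2]$.
So some finitely supported signed measure annihilates $1,u,\dots,u^Q$ but not $\varphi$.
Its normalized positive and negative parts are probability measures $\pi_0$ and $\pi_1$ with the same first $Q$ moments, and
\[
\delta=\Big|\int\varphi\,d\pi_0-\int\varphi\,d\pi_1\Big|>0 .
\]

Draw the $u_a$ independently, either all from $\pi_0$ or all from $\pi_1$.
The two mean entropies differ by $\delta J'/J\ge\delta\eta$.
Under either prior, the standard deviation of the entropy is at most $\sqrt{J'}/J=o(J'/J)$.

Suppose that no cell contains more than $Q$ of the $2n$ samples.
Then the likelihood is a product of polynomials of degree at most $Q$ in the separate variables $u_a$, so the two mixture densities agree.
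Under every $f_u$, the complementary event has probability at most
\[
J(2n/J)^{Q+1}\le2^{Q+1}n^{1-\eps dQ}\to0 .
\]
Hence the total variation distance between the two mixtures tends to zero, uniformly in $\sigma$.

Consider the test that selects the prior whose mean entropy is closer to $\hH$.
Its average error probability is $1/2-o(1)$.
By Chebyshev's inequality, the entropy is within $\delta J'/(4J)$ of its mean with probability $1-o(1)$.
So $|\hH-H(X)|\ge\delta\eta/4$ with average probability at least $1/2-o(1)$. This proves (b). \qed

\begin{thebibliography}{99}
\small
\bibitem{BRR22} C.~Berenfeld, P.~Rosa and J.~Rousseau. Estimating a density near an unknown manifold: a Bayesian nonparametric approach. arXiv:2205.15717.
\bibitem{BSY19} T.~B. Berrett, R.~J. Samworth and M.~Yuan. Efficient multivariate entropy estimation via $k$-nearest neighbour distances. \emph{Ann. Statist.} 47, 2019.
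\bibitem{BD15} G.~Biau and L.~Devroye. \emph{Lectures on the Nearest Neighbor Method}. Springer, 2015.
\bibitem{DF17} S.~Delattre and N.~Fournier. On the Kozachenko--Leonenko entropy estimator. \emph{J. Statist. Plann. Inference} 185, 2017.
\bibitem{DG21} L.~Devroye and L.~Gy\"orfi. On the consistency of the Kozachenko--Leonenko entropy estimate. arXiv:2102.12952.
\bibitem{GVG14} S.~Gao, G.~Ver Steeg and A.~Galstyan. Efficient estimation of mutual information for strongly dependent variables. arXiv:1411.2003.
\bibitem{GVG15} S.~Gao, G.~Ver Steeg and A.~Galstyan. Estimating mutual information by local Gaussian approximation. arXiv:1508.00536.
\bibitem{GOV16} W.~Gao, S.~Oh and P.~Viswanath. Breaking the bandwidth barrier: geometrical adaptive entropy estimation. arXiv:1609.02208.
\bibitem{GOV17} W.~Gao, S.~Oh and P.~Viswanath. Density functional estimators with $k$-nearest neighbor bandwidths. arXiv:1702.03051.
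\bibitem{GPVW12} C.~Genovese, M.~Perone-Pacifico, I.~Verdinelli and L.~Wasserman. Manifold estimation and singular deconvolution under Hausdorff loss. \emph{Ann. Statist.} 40, 2012.
\bibitem{HJWW20} Y.~Han, J.~Jiao, T.~Weissman and Y.~Wu. Optimal rates of entropy estimation over Lipschitz balls. \emph{Ann. Statist.} 48, 2020.
\bibitem{HJ96} N.~L. Hjort and M.~C. Jones. Locally parametric nonparametric density estimation. \emph{Ann. Statist.} 24, 1996.
\bibitem{JGH18} J.~Jiao, W.~Gao and Y.~Han. The nearest neighbor information estimator is adaptively near minimax rate-optimal. \emph{NeurIPS}, 2018.
\bibitem{KL87} L.~F. Kozachenko and N.~N. Leonenko. Sample estimate of the entropy of a random vector. \emph{Probl. Inf. Transm.} 23, 1987.
\bibitem{KSG04} A.~Kraskov, H.~St\"ogbauer and P.~Grassberger. Estimating mutual information. \emph{Phys. Rev. E} 69, 2004.
\bibitem{LNS99} O.~Lepski, A.~Nemirovski and V.~Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113, 1999.
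\bibitem{LMR17} A.~V. Little, M.~Maggioni and L.~Rosasco. Multiscale geometric methods for data sets I: multiscale SVD, noise and curvature. \emph{Appl. Comput. Harmon. Anal.} 43, 2017.
\bibitem{Loa96} C.~R. Loader. Local likelihood density estimation. \emph{Ann. Statist.} 24, 1996.
\bibitem{LP16} D.~Lombardi and S.~Pant. A non-parametric $k$-nearest neighbour entropy estimator. arXiv:1506.06501.
\bibitem{LSB18} W.~M. Lord, J.~Sun and E.~M. Bollt. Geometric $k$-nearest neighbor estimation of entropy and mutual information. arXiv:1711.00748.
\bibitem{LuP20} C.~Lu and J.~Peltonen. Enhancing nearest neighbor based entropy estimator for high dimensional distributions via bootstrapping local ellipsoid. \emph{AAAI}, 2020.
\bibitem{PY13} M.~D. Penrose and J.~E. Yukich. Limit theory for point processes in manifolds. \emph{Ann. Appl. Probab.} 23, 2013.
\bibitem{Sto77} C.~J. Stone. Consistent nonparametric regression. \emph{Ann. Statist.} 5, 1977.
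\end{thebibliography}

\end{document}
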